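# Approximability of semi-continuous flows in acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum cost flows in which every arc carries either nothing or at least its own lot size. The network is acyclic and uncapacitated, with one unlimited source, nonnegative costs and free disposal of surplus. It has $m$ customers, and its longest path has $D$ arcs. We show that forbidding the consolidation of shipments raises the optimal cost by a factor $O(\min\{D,\sqrt m\})$, and that this bound is tight. For every $\epsilon>0$, we give a polynomial-time algorithm with approximation ratio $O(m^\epsilon\min\{D,\sqrt m\})$. Under the randomized Exponential Time Hypothesis, we prove that for $0<\beta\le1/3$ no polynomial-time algorithm has ratio $O(m^{\beta-\epsilon})$ on networks with $D=O(m^\beta)$. Under this hypothesis, the best exponent is therefore exactly $\beta$ on these networks, and it lies between $1/3$ and $1/2$ when the depth is unrestricted.

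**Keywords:** Network flow problems, semi-continuous variables, minimum lot sizes, approximation algorithms, hardness of approximation.

## 1 Introduction

A minimum lot size on a shipment is modeled by a semi-continuous variable, which is either zero or at least a given number. Angulo, Ahmed and Dey [1] studied network flows with such variables, motivated by supply chains in which small purchases and shipments are ruled out. They described the convex hull in two cases with a single customer, and went on to a transportation problem with one layer of suppliers and $m$ customers. That problem is $\mathcal{NP}$-hard, and they solved it in polynomial time for fixed $m$ when only the suppliers have lot sizes. Their single-customer sets were designed as relaxations of networks with many echelons. Here we ask how well one can optimize over such networks.

Strong inapproximability results for flows with minimum quantities are known in models with arc capacities or prescribed flow values [12, 15]. We keep the unbounded variables and covering constraints of [1], and we take no initial supplies. A feasible flow is then easy to find, and the difficulty lies entirely in its cost.

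It is tempting to treat a lot size as a fixed charge. Uncapacitated single-source flows with fixed charges have optimal solutions supported on trees [16]. They can be optimized in time exponential only in $m$ [9], and approximated within $O(m^\epsilon)$ for every $\epsilon>0$ [2, 3]. Lot sizes have an additional effect, however. Flow that is sent only to fill a lot remains in the network, and several such remainders can be consolidated to fill another lot downstream.

We measure this effect in acyclic networks with arbitrary lot sizes and nonnegative costs. Let $D$ be the largest number of arcs on a path.

- Flows that never consolidate lose a factor $\Theta(\min\{D,\sqrt m\})$ in the worst case (Theorem 6 and Proposition 7).
- A ratio $O(m^\epsilon\min\{D,\sqrt m\})$ can be achieved in polynomial time (Theorem 8).
- Under the randomized Exponential Time Hypothesis, the exponent of this ratio is optimal when $D=O(m^\beta)$ and $0<\beta\le1/3$ (Theorem 13). In particular, the ratio $O(m^{1/3-\epsilon})$ is out of reach, in contrast with fixed charges.

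To our knowledge, no ratio sublinear in $m$ and no lower bound polynomial in $m$ were known for this problem. We do not close the gap between the exponents $1/3$ and $1/2$ for deeper networks.

The upper bounds follow the density approach to directed Steiner trees [3, 17]. That approach starts from an optimal tree, which need not exist here, so we work with a random path decomposition instead. The lower bound uses the constraint systems of Dinur and Manurangsi [7]. Their theorem handles lists of about $K^{1/2}$ labels for each of $K$ variables. We need lists of almost $K$ labels, and we give a different, short analysis that provides them.

Section 2 defines the problem and develops the decomposition. Section 3 analyzes flows without consolidation, and Section 4 turns the analysis into an algorithm. Section 5 proves the lower bound, and Section 6 lists open questions. A subroutine is given in the Appendix.

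## 2 The acyclic semi-continuous flow set

Let $G=(V,E)$ be an acyclic directed graph in which every node is reachable from a root $r$. Arc $e$ has a lot size $l_e\ge0$ and a unit cost $c_e\ge0$. Node $v\ne r$ has a demand $d_v\ge0$. The nodes with positive demand form the set $M$ of customers, and $m:=|M|\ge1$. The depth $D$ is the largest number of arcs on a path. We consider

$$S:=\left\{x\in\mathbb R^E:\ \begin{array}{ll}x(\delta^-(v))-x(\delta^+(v))\ge d_v&\forall v\ne r\\ x_e\in\{0\}\cup[l_e,\infty)&\forall e\in E\end{array}\right\},\qquad z^*:=\min_{x\in S}c^\top x .$$

Arcs leaving $r$ represent purchases. The transportation set of [1] with no initial supplies is an instance with $D=2$.

A vector *serves* $J\subseteq M$ if it satisfies these constraints after the demands outside $J$ are set to zero. If $x$ serves $J$ and $x'$ serves $J'$, then $x+x'$ serves $J\cup J'$.

An instance is *normalized* if each customer $j$ has no leaving arc and exactly one entering arc, whose lot size is $d_j$. We can normalize an instance by moving each demand to a new node, attached by an arc of cost zero. This preserves $z^*$ and increases $D$ by at most one. In Propositions 2–4 and Lemma 5 the instance is assumed to be normalized.

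### 2.1 Branching flows

A *root path* is a path that starts at $r$ and has at least one arc. The length of a path $Q$ is $c(Q):=\sum_{e\in Q}c_e$, and $Q+e$ denotes its extension by an arc $e$.

**Definition 1.** *A vector $x$ is a branching flow if there are numbers $y_Q$, indexed by the root paths, such that*

1. *$y_Q\in\{0\}\cup[l_e,\infty)$, where $e$ is the last arc of $Q$;*
2. *$y_Q\ge\sum_e y_{Q+e}$;*
3. *$x_e$ is the sum of $y_Q$ over the root paths that end with $e$.*

Thus shipments may be split, but each must meet the lot sizes on its own. Feasible flows supported on arborescences are branching flows, and so are sums of branching flows. Let $z^B$ be the least cost of a branching flow in $S$.

A *loaded path* is a path $(e_1,\dots,e_n)$ with loads $\sigma_1\ge\dots\ge\sigma_n$ such that $\sigma_i\ge l_{e_i}$. Its cost is $\sum_i c_{e_i}\sigma_i$. For a customer $j$, a node $v\neq j$ and $p\ge0$, define

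$$\lambda_j(v,p):=\min\Big\{p\,\sigma_1+\sum_i c_{e_i}\sigma_i\Big\},$$

where the minimum is over the loaded paths from $v$ to $j$, and is $\infty$ if there are none. Set $\lambda_j(j,p):=0$. This is the cost of serving $j$ when flow can be bought at $v$ at unit price $p$.

**Proposition 2.** *Let $Q$ be a loaded path of cost $\kappa$ that starts at $r$, possibly without arcs. For each $j$ in a set $J\subseteq M$, let $v_j$ be a node of $Q$, and let $p_j$ be at least the length of $Q$ up to $v_j$. Then some branching flow serves $J$ at cost at most $\kappa+\sum_{j\in J}\lambda_j(v_j,p_j)$.*

*Proof.* We may assume that the bound is finite. Start with $y$ given by the loads on the prefixes of $Q$. If $v_j=j$, then $j$ is already served. Otherwise, take a loaded path $R$ attaining $\lambda_j(v_j,p_j)$. Send its first load along $Q$ up to $v_j$, and continue along $R$ with the loads of $R$. The added amounts are nonincreasing along a root path. They meet the lot sizes on $R$, and the lot sizes on $Q$ were met from the start. □

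### 2.2 A path decomposition

Fix a vector $x$ that serves a set $J$, and consider only arcs with $x_e>0$. Put $X_v:=x(\delta^-(v))$. Let every node with $X_v>0$ independently choose one entering arc, taking $e$ with probability $x_e/X_v$. The tail of a chosen arc is $r$ or has positive inflow. Since $G$ is acyclic, the chosen arcs form an arborescence $\mathcal T$ rooted at $r$ that contains $J$. Let $P_v$ be its path from $r$ to $v$.

For a root path $Q$ ending at $v$, define

$$\nu(Q):=X_v\Pr[Q\subseteq\mathcal T],\qquad \mu(Q):=\big(X_v-x(\delta^+(v))\big)\Pr[Q\subseteq\mathcal T]\ \ge 0.$$

If root paths $\pi$ and $P$ share an arc $a$, let $\pi aP$ be the path that follows $\pi$ up to and including $a$, and then follows $P$.

**Proposition 3.** *For every root path $Q$, $\nu(Q)$ is the sum of $\mu(\pi)$ over the root paths $\pi$ that have $Q$ as a prefix. Moreover,*

$$\sum_\pi\mu(\pi)c(\pi)=c^\top x,\tag{1}$$

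*and for every $j\in J$ and every real function $\omega$,*

$$\mathbb E\sum_{a\in P_j}x_a\,\omega(P_j,a)=\sum_\pi\mu(\pi)\ \mathbb E\sum_{a\in\pi\cap P_j}\omega(\pi aP_j,a).\tag{2}$$

*Proof.* We have $\nu(Q+e)=x_e\Pr[Q\subseteq\mathcal T]$. Hence $\nu(Q)=\mu(Q)+\sum_e\nu(Q+e)$, and iterating gives the first statement. The sum of $\nu(Q)$ over the paths that end with $e=(u,v)$ is $X_v\Pr[e\in\mathcal T]=x_e$. So the paths through $e$ have total $\mu$-weight $x_e$, which gives (1).

For (2), fix a path $P$ from $r$ to $j$ and an arc $a=(u,v)$ on it. Split $P$ at $v$ into a prefix $Q$ and a suffix $R$. The coefficient of $\omega(P,a)$ on the left is $x_a\Pr[Q\subseteq\mathcal T]\Pr[R\subseteq\mathcal T]$. On the right it is $\nu(Q)(x_a/X_v)\Pr[R\subseteq\mathcal T]$. These are equal. □

## 3 Flows without consolidation

### 3.1 A bound in terms of the depth

**Proposition 4.** *There is an arborescence rooted at $r$ and containing $M$, with root paths $P_v$, whose arcs $e=(u,v)$ satisfy $\sum_e l_e\,c(P_v)\le Dz^*$. Consequently $z^B\le Dz^*$.*

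*Proof.* Draw $\mathcal T$ from an optimal solution $x$. Each arc $e=(u,v)$ in the support has $l_e\le X_v$. By Proposition 3, the expected value of the sum is therefore at most

$$\sum_Q\nu(Q)c(Q)\le D\sum_\pi\mu(\pi)c(\pi)=Dz^*.$$

Sending $l_e$ units along $P_v$ for every arc $e=(u,v)$ of the arborescence gives a branching flow in $S$. □

### 3.2 A bound in terms of the number of customers

The next lemma is the main step. It shows that, unless some customer is cheap to serve alone, many customers can be attached cheaply to one path.

**Lemma 5.** *Let $J\subseteq M$ have $k\ge1$ elements, let $\Gamma\ge z^*$ be positive, and put $\theta:=\Gamma/\sqrt k$. Then $\lambda_j(r,0)\le2\Gamma$ for all $j\in J$. Moreover, one of the following holds.*

1. *$\lambda_j(r,0)\le\theta$ for some $j\in J$.*
2. *There is a loaded root path of cost at most $4\Gamma$ such that at least $\sqrt k/12$ customers $j\in J$ satisfy $\lambda_j(v,p)\le2\theta$ for some node $v$ of the path, where $p$ is the length of the path up to $v$.*

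*Proof.* Apply Section 2.2 to an optimal solution $x$. All paths below lie in its support. Let $\hat x_e$ be $x_e$ rounded up to an integer power of two.

Let $P$ be a path from $r$ to a customer $j$. Load each arc of $P$ with the largest value of $\hat x$ on that arc or a later one, and let $\kappa(P)$ be the resulting cost. Call $a\in P$ a *peak* if $\hat x_a>\hat x_e$ for all later arcs $e$ of $P$. The *segment* of a peak $a$ is the maximal subpath that ends with $a$ and on which $\hat x\le\hat x_a$. The segments partition $P$, and the segment of $a$ has load $\hat x_a$.

For a peak $a$, let $q(P,a)$ be the length of its segment, and let $p(P,a)$ be the length of $P$ up to and including $a$. Define

$$w(P,a):=q(P,a)+\begin{cases}\theta/\hat x_a&\text{if }\hat x_a\,p(P,a)\ge\theta\\0&\text{otherwise.}\end{cases}$$

Set $q=w=0$ on arcs that are not peaks. Then $\kappa(P)=\sum_{a\in P}\hat x_a\,q(P,a)$.

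Claim 1: For every root path $\pi$,

$$\sum_{a\in\pi\cap P}q(\pi aP,a)\le c(\pi),\qquad\sum_{a\in\pi\cap P}w(\pi aP,a)\le3c(\pi).$$

An arc $a$ is a peak of $\pi aP$ if and only if it is a peak of $P$. Let $a_1,\dots,a_n$ be the peaks of $P$ that lie on $\pi$, in their order on $P$. Since $G$ is acyclic, this is also their order on $\pi$. We have $\hat x_{a_1}>\dots>\hat x_{a_n}$. The segment of $a_i$ in $\pi a_iP$ is a subpath of $\pi$ that ends with $a_i$ and, for $i>1$, avoids $a_{i-1}$. These segments are therefore disjoint, which proves the first inequality.

Each term $\theta/\hat x_{a_i}$ that occurs in the second sum is at most $p(\pi a_iP,a_i)\le c(\pi)$. The numbers $\hat x_{a_i}$ are distinct powers of two, so these terms add up to at most $2c(\pi)$. ◊

Apply (2) with $\omega=q$. By Claim 1, (1) and $\hat x\le2x$, we get

$$\mathbb E\,\kappa(P_j)\le2\Gamma.\tag{3}$$

This proves $\lambda_j(r,0)\le2\Gamma$.

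Call a peak $a=(u,v)$ of $P$ *cheap* if $\lambda_j(v,p(P,a))\le2\theta$.

Claim 2: If $\kappa(P)\ge\theta$, then the sum of $\hat x_a\,w(P,a)$ over the cheap peaks is at least $\theta$.

List the peaks as $b_1,b_2,\dots$, starting from the end of $P$. Let $t$ be the least index with $\sum_{i\le t}\hat x_{b_i}w(P,b_i)\ge\theta$, which exists because $w\ge q$. We show that $b_1,\dots,b_t$ are cheap. The head of $b_1$ is $j$, so $b_1$ is cheap.

For $1<i\le t$, the part of $P$ after $b_i$ has cost $\sum_{h<i}\hat x_{b_h}q(P,b_h)<\theta$, and its first load is $\hat x_{b_{i-1}}$. Since $\hat x_{b_{i-1}}w(P,b_{i-1})<\theta$, the definition of $w$ gives

$$\hat x_{b_{i-1}}\,p(P,b_i)\le\hat x_{b_{i-1}}\,p(P,b_{i-1})<\theta .$$

Hence $b_i$ is cheap. ◊

Suppose now that the first alternative fails, so that $\kappa(P_j)>\theta$ for all $j\in J$ and all outcomes. Call a pair $(P,a)$ *good* if $a$ is a cheap peak of $P$ and $\kappa(P)\le4\Gamma$. For a root path $\pi$, let $J(\pi)$ be the set of $j\in J$ for which there is a good pair $(P,a)$ such that $P$ ends at $j$ and agrees with $\pi$ up to and including $a$.

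Apply (2) with $\omega=w$ on good pairs and $\omega=0$ elsewhere. By (3), $\kappa(P_j)\le4\Gamma$ with probability at least $1/2$. Together with Claim 2 and $x\ge\hat x/2$, this shows that the left side is at least $\theta/4$. On the right, only paths with $j\in J(\pi)$ contribute. By Claim 1,

$$\frac\theta4\le3\sum_{\pi:\,j\in J(\pi)}\mu(\pi)c(\pi).$$

Summing over $j\in J$ and using (1) gives $k\theta/4\le3\Gamma\max_\pi|J(\pi)|$. So $|J(\pi)|\ge\sqrt k/12$ for some $\pi$.

For each $j\in J(\pi)$, fix a good pair as in the definition. Among these, let $(P,a)$ be one whose arc $a$ comes last on $\pi$. Then $P$ contains the relevant prefixes of all the other pairs, and $\kappa(P)\le4\Gamma$. It satisfies the second alternative. □

**Theorem 6.** *Every instance satisfies $z^B\le\min\{D+1,\,100\sqrt m\}\,z^*$.*

*Proof.* Normalize the instance. Deleting the added arcs from a branching flow leaves a branching flow, so it suffices to bound the normalized instance. Proposition 4 gives the first bound and settles the case $z^*=0$.

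Otherwise let $\Gamma=z^*$, and let $J$ be the set of the $k$ customers not yet served. By Lemma 5 and Proposition 2, a branching flow serves a nonempty set $J'\subseteq J$ at cost at most $50\theta|J'|$. Indeed, in the second alternative $4\Gamma=4\theta\sqrt k\le48\theta|J'|$. Repeat until all customers are served, and add the flows. The total cost is at most $50\Gamma\sum_{k=1}^mk^{-1/2}\le100\sqrt m\,\Gamma$. □

### 3.3 Tightness

**Proposition 7.** *For every integer $k\ge1$, there is an instance with $m=k^2$, $D=3k+1$ and $z^B\ge kz^*/4>0$.*

*Proof.* Take nodes $h_0,\dots,h_k$ and an arc $(r,h_0)$ with cost one and lot size zero. All other costs are zero. For $i=1,\dots,k$, stage $i$ has $k$ customers of demand $1/k^2$ and a node $g_i$. Each of these customers has an arc from $h_{i-1}$ with lot size $1$ and an arc to $g_i$ with lot size $0$. The arc $(g_i,h_i)$ has lot size $k$.

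Buy $k+1$ units, split the flow evenly in each stage, and pass on all that is not consumed. At least $k$ units remain throughout, so $0<z^*\le k+1$.

Now take a branching flow in $S$ of cost $z$. For each customer, choose a root path $Q$ that ends there and has $y_Q\ge1$. By condition 2 of Definition 1, $\sum_Q y_Q\le z$ for any family of root paths none of which is a prefix of another.

The chosen paths of one stage form such a family. So if at least $k/2$ of them have $y_Q\ge k$, then $z\ge k^2/2$. If this happens in no stage, at least $k^2/2$ chosen paths have $y_Q<k$. None of these has an extension with positive value through the next arc of lot size $k$. They therefore form such a family, and again $z\ge k^2/2\ge k(k+1)/4$. □

## 4 An approximation algorithm

**Theorem 8.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm that, given an instance of Section 2 with rational data, finds $x\in S$ with*

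$$c^\top x=O\big(m^\epsilon\min\{D,\sqrt m\}\big)\,z^*.$$

*Proof.* Normalize the instance. The cheapest loads on a path are the suffix maxima of its lot sizes. Hence $\lambda_j(v,p)$ can be computed by a shortest path algorithm on pairs consisting of a node and a lot size. Serving the customers separately costs $U:=\sum_j\lambda_j(r,0)$, and Lemma 5 gives $z^*\le U\le2mz^*$. We may thus assume $z^*>0$.

Let $c_{\min}$ be the least positive cost. For $p\ge0$, let $\langle p\rangle$ be $p$ rounded up to the grid formed by $0$ and the numbers $c_{\min}(1+1/D)^i$, $i=0,1,\dots$. The *rounded length* of a root path is obtained by starting from $p=0$ and replacing $p$ with $\langle p+c_e\rangle$ at each arc. It lies between the true length and three times the true length, and it takes polynomially many values.

We run the two procedures below and return the better solution.

Claim 1: A solution of cost $O(m^\epsilon D)z^*$ can be found in polynomial time.

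Form a graph on the pairs $(v,p)$ reachable from $(r,0)$. Each arc $e=(u,v)$ gives an arc from $(u,p)$ to $(v,\langle p+c_e\rangle)$ of weight $l_e\langle p+c_e\rangle$. For each customer $j$, add a terminal with arcs of weight zero from all pairs $(j,p)$.

By Proposition 4, some arborescence of weight at most $3Dz^*$ reaches all $m$ terminals. The algorithm of [3] approximates the directed Steiner tree problem with $m$ terminals within $O(m^\epsilon)$ in polynomial time. For every arc of its output that comes from an arc $e$ of $G$, send $l_e$ units along the corresponding root path. The result lies in $S$ and costs at most the weight of the output. ◊

Claim 2: A solution of cost $O(m^{1/2+\epsilon})z^*$ can be found in polynomial time.

By trying the values $U/2^i$ for $0\le i\le\log_2(2m)$, and discarding runs that fail, we may assume that we know $\Gamma\in[z^*,2z^*]$. Let $J$ be the set of the $k$ unserved customers, and let $\theta=\Gamma/\sqrt k$. If $\lambda_j(r,0)\le\theta$ for some $j\in J$, serve $j$ alone.

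Otherwise, form an acyclic graph on triples $(v,\sigma,p)$, where $\sigma$ is a lot size and $p$ is a rounded length. The start node is $(r,\max_el_e,0)$. For each arc $e=(u,v)$ and lot sizes $\sigma\ge\sigma'\ge l_e$, there is an arc of cost $c_e\sigma'$ from $(u,\sigma,p)$ to $(v,\sigma',\langle p+c_e\rangle)$. Say that $(v,\sigma,p)$ *covers* $j\in J$ if $\lambda_j(v,p)\le6\theta$.

The function $\lambda_j(v,\cdot)$ is nondecreasing, and $\lambda_j(v,3p)\le3\lambda_j(v,p)$. So Lemma 5 gives a path from the start node that costs at most $4\Gamma$ and covers at least $\lceil\sqrt k/12\rceil$ customers. Apply Proposition 15 of the Appendix with every possible end node, and keep the cheapest output. This path costs at most $4\Gamma$ and covers a nonempty set $J'$ of $\Omega(k^{1/2-\epsilon})$ customers. By Proposition 2, we can serve $J'$ at cost at most $4\Gamma+6\theta|J'|$.

In either case we pay $O(\Gamma k^{\epsilon-1/2})$ per customer served. Repeating until all are served costs $O(\Gamma m^{1/2+\epsilon})$. ◊ □

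## 5 Hardness of approximation

The randomized Exponential Time Hypothesis implies that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ [10].

We also use the PCP theorem of Dinur [6] in the following form; see also [7]. There are constants $\gamma>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $N$ clauses, such that:

- $n\le N\le n(\log n)^{O(1)}$, and each new clause shares variables with at most $\Delta$ others;
- satisfiable formulas are mapped to satisfiable formulas;
- if the input is unsatisfiable, every assignment violates at least $\gamma N$ new clauses.

### 5.1 View systems

**Definition 9.** *A view system consists of disjoint finite sets $A_1,\dots,A_K$ and a reflexive, symmetric compatibility relation on their union. The elements of $A_i$ are the views of color $i$. A set of views covers the ordered pair $(i,j)$ if it contains compatible views $a\in A_i$ and $b\in A_j$.*

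*The system is consistent if there are pairwise compatible views, one of each color. It is $\delta$-scattered if no set of at most $K^{2-\delta}$ views covers more than $K^2/2$ pairs.*

We will show that these two cases are hard to distinguish. The proof rests on a lemma about colored graphs, proved by adding random colors one at a time, in the spirit of the sampling lemma of [11].

Let $H$ be a graph whose vertices have colors in $\{1,\dots,K\}$. For a set $I$ of colors, let $B_I(v)$ be the set of vertices reachable from $v$ along paths whose vertices other than $v$ have colors in $I$. In particular, $v\in B_I(v)$. An ordered pair $(u,v)$ of adjacent vertices is *bad for $I$* if $|B_I(u)\cap B_I(v)|\le|B_I(u)|/2$.

**Lemma 10.** *Suppose that $H$ has $s$ vertices and minimum degree at least $g>0$, and that the neighbors of each vertex have distinct colors. For every integer $L\ge1$, there are a vertex $u$ and an integer $0\le t<L$ with the following property. If $v$ is a uniform neighbor of $u$ and, independently, $I$ consists of $t$ independent uniform colors, then*

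$$\Pr[(u,v)\text{ is bad for }I]\le\frac{2K\log_2s}{Lg}.$$

*Proof.* Put $\Psi(I):=\sum_v\log_2|B_I(v)|$, so that $0\le\Psi\le s\log_2s$. Add a uniform color to $I$. No set $B_I(v)$ shrinks. If the new color is that of a neighbor $u$ of $v$, the new set of $v$ contains $B_I(u)\cup B_I(v)$. For fixed $v$ these events are disjoint, and each has probability $1/K$. Hence the expected increase of $\Psi$ is at least

$$\frac1K\sum_{\{u,v\}\in E(H)}\log_2\frac{|B_I(u)\cup B_I(v)|^2}{|B_I(u)|\,|B_I(v)|}.$$

Every term is nonnegative. If $(u,v)$ is bad, the union has at least $|B_I(v)|+|B_I(u)|/2$ elements. The term is then at least one, by the inequality of arithmetic and geometric means. So the expected increase is at least the number of bad ordered pairs divided by $2K$.

Start from $I=\emptyset$ and add $L$ colors. In some step, the expected increase is at most $(s\log_2s)/L$. Before that step, the expected number of bad pairs is at most $(2Ks\log_2s)/L$. Some vertex $u$ is the first member of at most $(2K\log_2s)/L$ of them in expectation. Divide by the degree of $u$. □

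**Proposition 11.** *Fix $\delta\in(0,1)$. A randomized algorithm running in time $2^{o(n)}$ maps a 3-CNF formula with $n$ clauses to a view system with $K\ge n^{1/3}$ colors. With probability $1-o(1)$, the system is consistent if the formula is satisfiable, and $\delta$-scattered if it is not.*

*Proof.* Apply the PCP theorem, and set

$$K:=\lceil N^{1/3}\rceil,\qquad L:=\lceil K^{1-\delta/2}\rceil,\qquad g:=K^\delta/5.$$

For each clause $C$, draw two sequences $\tau_C,\tau'_C$ of $L$ uniform colors, all independently. A color *owns* $C$ if it occurs in one of these sequences. As in [7], a view of color $i$ is an assignment to the variables of the clauses owned by $i$ that satisfies all these clauses. Two views are compatible if they agree on their common variables. If the formula is satisfiable, the restrictions of a satisfying assignment show that the system is consistent.

By the Chernoff bound, with probability $1-o(1)$ no color owns more than $4LN/K$ clauses. If this fails, we output an arbitrary system. Otherwise the construction takes time $2^{O(N^{1-\delta/6})}=2^{o(n)}$.

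Call a nonempty colored graph a *template* if it has at most $K^2$ vertices, at most $K^2$ edges and minimum degree at least $g$, and the neighbors of each vertex have distinct colors. Up to isomorphism, there are $2^{O(K^2\log K)}=2^{o(N)}$ templates. For each of them fix $u$ and $t$ as in Lemma 10. These choices do not depend on the random sequences.

Given a template, let $v_C$ be the neighbor of $u$ whose color occurs first in $\tau_C$, if there is one. An ordered pair $(C,C')$ of distinct clauses sharing a variable is *linked* if $v_C$ and $v_{C'}$ exist and are joined by a path on which every color owns $C$ or $C'$. The other ordered pairs of distinct clauses sharing a variable are *unlinked*.

Claim 1: With probability $1-o(1)$, every template has fewer than $\gamma N$ unlinked pairs.

Fix a template and a pair $(C,C')$. The vertex $v_C$ exists with probability at least $1-e^{-Lg/K}$, and it is then a uniform neighbor of $u$. The same holds for $v_{C'}$. Let $I$ consist of the first $t$ entries of $\tau'_C$, which are independent of both vertices.

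If neither $(u,v_C)$ nor $(u,v_{C'})$ is bad for $I$, then $B_I(v_C)$ and $B_I(v_{C'})$ each contain more than half of $B_I(u)$. They intersect, and so the pair is linked. Since $Lg/K\ge K^{\delta/2}/5$, the pair is unlinked with probability at most

$$2e^{-Lg/K}+\frac{4K\log_2(K^2)}{Lg}=o(1).$$

There are at most $\Delta N$ pairs, so the expected number of unlinked pairs is $o(N)$. Changing the sequences of one clause changes this number by at most $2\Delta$. By the bounded differences inequality [14], it exceeds its mean by $\gamma N/2$ with probability at most $\exp(-\gamma^2N/(8\Delta^2))$. A union bound over the templates proves the claim. ◊

Claim 2: If the event in Claim 1 holds, $K\ge10$, and the system is not $\delta$-scattered, then the formula is satisfiable.

Take at most $K^{2-\delta}$ views that cover more than $K^2/2$ ordered pairs. They cover at least $K^2/5$ unordered pairs of distinct colors. For each of these, draw one edge between compatible views of the two colors. In the resulting graph, the neighbors of each view have distinct colors. There are at least $g$ times as many edges as vertices, so repeatedly deleting vertices of degree less than $g$ leaves a template.

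Discard every clause that is the first member of an unlinked pair. Fewer than $\gamma N$ clauses are discarded. If a remaining clause $C$ shares a variable with another clause, then $v_C$ exists, and we give the variables of $C$ the values in that view. These values satisfy $C$. Any other remaining clause can be satisfied independently.

Suppose that two remaining clauses share a variable. Every view on the path that links them assigns a value to this variable, and consecutive views are compatible. So the two clauses give it the same value. We obtain an assignment that violates fewer than $\gamma N$ clauses, and the original formula is satisfiable. ◊ □

### 5.2 The network

Take a view system in which every pair of colors is covered by the set of all views, and an integer $1\le T\le K$. Create nodes $h_0,\dots,h_T$ and an arc $(r,h_0)$ with cost one and lot size zero. All other costs are zero. For $t=1,\dots,T$, stage $t$ consists of:

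- for each view $a$, a *left node*, entered from $h_{t-1}$ by an arc of lot size $K$;
- for each view $b$, a *right node*, with an arc of lot size $K$ to $h_t$;
- for each ordered pair $(a,b)$ of compatible views, a *middle node*, entered from the left node of $a$ by an arc of lot size $1$, and with an arc of lot size $0$ to the right node of $b$;
- for each ordered pair $(i,j)$ of colors, a customer of demand $1/(TK^2)$, entered by arcs of lot size $0$ from the middle nodes $(a,b)$ with $a\in A_i$ and $b\in A_j$.

This network has $m=TK^2$ and $D=4T+1$.

**Proposition 12.** *If the system is consistent, then $z^*\le K^2+1$. If it is $\delta$-scattered, then $z^*\ge\frac12K^2\min\{T,K^{1-\delta}\}$.*

*Proof.* In the first case, fix pairwise compatible views, one of each color, and buy $K^2+1$ units. In each stage, split the flow evenly over the $K^2$ middle nodes formed by these views, serve the customers, and pass on the rest. The total demand is one, so at least $K^2$ units remain throughout. Each middle node used receives at least one unit, and each left or right node used carries at least $K$ units.

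In the second case, let $x\in S$ have cost $z\le\frac12K^{3-\delta}$. It suffices to show that $z\ge TK^2/2$. Let $z_t$ be the inflow of $h_t$, so that $z=z_0\ge z_1\ge\dots\ge z_T\ge0$.

Fix a stage $t$. Let $W$ be the set of views whose left node receives flow or whose right node sends flow. The lot sizes give $|W|\le2z/K\le K^{2-\delta}$. So at least $K^2/2$ pairs of colors are not covered by $W$.

The customer of such a pair receives flow from a middle node $(a,b)$, whose inflow is then at least one. We have $a\in W$, and therefore $b\notin W$. No flow from this middle node reaches $h_t$. These middle nodes are distinct, and all middle nodes of the stage together receive at most $z_{t-1}$. Hence $z_t\le z_{t-1}-K^2/2$. Summing over the stages gives $z\ge TK^2/2$. □

We can now prove the lower bound.

**Theorem 13.** *Assume the randomized Exponential Time Hypothesis, and let $0<\epsilon<\beta\le1/3$. No polynomial-time algorithm, deterministic or bounded-error randomized, approximates $z^*$ within $O(m^{\beta-\epsilon})$ on all instances with $D\le9m^\beta$. This holds even if only one arc has nonzero cost and the lot sizes take only three values.*

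*Proof.* Apply Proposition 11 with $\delta=\epsilon$. If some pair of colors has no compatible views, answer that the formula is unsatisfiable. Otherwise build the network with $T:=\lceil K^{2\beta/(1-\beta)}\rceil\le K$.

Since $m=TK^2$, we have $m^\beta\le T\le m^\beta+1$, and so $D\le9m^\beta$. The ratio of the two bounds in Proposition 12 is at least

$$\tfrac14TK^{-\epsilon}\ge\tfrac14m^{\beta-\epsilon/2}.$$

For large $n$, an approximation within $O(m^{\beta-\epsilon})$ therefore distinguishes the two cases. The network has size $2^{o(n)}$, so we could decide satisfiability with bounded error in time $2^{o(n)}$. □

**Corollary 14.** *Under the same hypothesis, for $0<\beta\le1/3$, the infimum of the exponents $\alpha$ for which a ratio $O(m^\alpha)$ is achievable in polynomial time on instances with $D\le9m^\beta$ equals $\beta$. With no bound on the depth, it lies in $[1/3,1/2]$.*

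*Proof.* Combine Theorems 8 and 13. □

Proposition 11 also applies to the directed Steiner network problem, through the standard reduction of [8]. Join a source $s_i$ to a left copy of each view of color $i$, and a right copy of each view of color $j$ to a sink $t_j$, by arcs of cost one. Join compatible left and right copies at cost zero. Connecting all $k=K^2$ pairs $(s_i,t_j)$ costs $2K$ for a consistent system, and more than $K^{2-\delta}$ for a $\delta$-scattered one. Under the same hypothesis, this rules out the ratio $O(k^{1/2-\epsilon})$, which matches the exponent of the algorithm in [4]. The exponent obtained in [7] is $1/4$, while $1/2$ was obtained in [13] under a planted clique hypothesis.

## 6 Conclusions

In uncapacitated acyclic networks with one source and free disposal, consolidating shipments can save a factor of order $\min\{D,\sqrt m\}$, and no more. Under the randomized Exponential Time Hypothesis, when the depth is $m^\beta$ with $0<\beta\le1/3$, no efficient algorithm improves on the worst-case exponent achieved by ignoring consolidation altogether.

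For deeper networks we have not determined the best exponent. By Proposition 7, an algorithm with ratio $o(\sqrt m)$ would have to consolidate. We also do not know whether a lower bound polynomial in $m$ follows from $\mathcal P\ne\mathcal{NP}$ alone. Finally, our upper bounds do not cover cycles, finite capacities or initial supplies.

## Appendix

Consider an acyclic graph with nonnegative arc costs in which every node covers a given subset of a finite ground set. A path covers the union of the subsets of its nodes. The following procedure is a variant of the recursive greedy method [3, 5].

**Proposition 15.** *Fix $\epsilon>0$. Given nodes $s,t$ and an integer $k\ge1$, a polynomial-time algorithm either fails or returns an $s$–$t$ path covering at least $\max\{1,\Omega(k^{1-\epsilon})\}$ elements. If some $s$–$t$ path of cost $\kappa$ covers at least $k$ elements, the algorithm does not fail, and its path costs at most $\kappa$.*

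*Proof.* Fix an integer $a\ge1$ and put $b_i:=(1+ia)a^i$. For a set $U$ of elements, we define a procedure $\mathcal A_i(s,t,U)$. It either fails or returns an $s$–$t$ path together with exactly $a^i$ *marked* elements of $U$ that the path covers. We prove by induction that, whenever an $s$–$t$ path of cost $\kappa$ covers $b_i$ elements of $U$, the procedure succeeds with cost at most $\kappa$.

The procedure $\mathcal A_0$ returns a cheapest $s$–$t$ path through a node that covers an element of $U$, and marks one such element.

The procedure $\mathcal A_{i+1}$ computes paths $W_h(v)$ for $h=0,\dots,a$. For $h=0$, only $W_0(s)$ is defined, and it has no arcs and no marked elements. For $h\ge1$ and each node $v'$ for which $W_{h-1}(v')$ is defined, let $U'$ be $U$ minus the elements marked on $W_{h-1}(v')$. Try to extend this path by the output of $\mathcal A_i(v',v,U')$. Let $W_h(v)$ be the cheapest of these extensions, if there is one. It has $ha^i$ marked elements. The procedure returns $W_a(t)$, and fails if this is undefined.

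Suppose that an $s$–$t$ path covers $b_{i+1}=a(b_i+a^{i+1})$ elements of $U$. Order these elements by first appearance, and cut the path at nodes $s=v_0,v_1,\dots,v_a=t$ so that each piece covers at least $b_i+a^{i+1}$ of them. Consecutive pieces share an end node, and a piece may be a single node.

Fewer than $a^{i+1}$ elements are marked on $W_{h-1}(v_{h-1})$, so the $h$-th piece covers at least $b_i$ elements of the corresponding set $U'$. By induction on $h$, the path $W_h(v_h)$ is defined and costs at most the first $h$ pieces. This proves the guarantee for $\mathcal A_{i+1}$.

Finally, take $i:=\lceil1/\epsilon\rceil$ and $a:=\lfloor(k/(i+1))^{1/(i+1)}\rfloor$, and let $U$ be the ground set. If $a=0$, then $k\le i$, and we run $\mathcal A_0$. Otherwise $b_i\le(i+1)a^{i+1}\le k$ and $a^i=\Omega(k^{1-\epsilon})$, and we run $\mathcal A_i$. We may assume that $k$ is at most the size of the ground set. Each call then makes polynomially many recursive calls, and the recursion has constant depth. □
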